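# Stationary Heavy-Tailed Policies from Õ(ε⁻²) Trajectories in MDPs of Low Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy search with Cauchy policies over a continuous action space. Bedi et al. (2022) obtained an $\epsilon$-stationary policy from $O(\epsilon^{-4})$ trajectories, assuming that importance weights have uniformly bounded variance. Without that assumption, the best known bound is $O(\epsilon^{-3})$. Assuming only bounded rewards and features, we give an algorithm that uses
$$\tilde O\Big(\min\big\{k_\epsilon^2\sqrt{k_\epsilon+d}\;\epsilon^{-2},\ \epsilon^{-3}\big\}\Big)$$
trajectories on every Markov decision process. Here $d$ is the number of parameters, and $k_\epsilon$ is an effective rank of the dynamics that the algorithm need not know. The bound is $\tilde O(\epsilon^{-2})$ for low-rank processes with unknown factors, and for arbitrary bounded dynamics with Gaussian noise in fixed state dimension. The exponent 2 is optimal already at rank two. The parameter set may be unbounded, and no optimal parameter needs to exist.

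## 1. Introduction

In reinforcement learning (RL), an agent improves its behavior from trajectories of an unknown Markov decision process (MDP). For continuous states and actions, the usual approach is policy gradient (PG) ascent over a parameterized family. The objective is not concave, so methods are compared by the number of trajectories they need to bring the gradient norm below $\epsilon$.

Bedi et al. (2022) advocate Cauchy policies because their score function is bounded. Their Stochastic Recursive Mirror Ascent (SRMA) has complexity $O(\epsilon^{-4})$. Huang et al. (2022) obtain $\tilde O(\epsilon^{-3})$ for mirror updates, and Montenegro et al. (2026) reach $\tilde O(\epsilon^{-2})$ by reusing past trajectories. All three results assume a uniform bound on the variance of importance weights. This assumption fails for Cauchy policies on $\mathbb R^d$ (Section 2.1).

Methods that avoid the assumption attain $O(\epsilon^{-3})$ (Shen et al., 2019; Salehkaleybar et al., 2022; Paczolay et al., 2024). Paczolay et al. prove that this rate is optimal in a black-box model that hides states and actions.

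| Method | Assumes bounded weight variance | Trajectories |
|---|---|---|
| SRMA (Bedi et al., 2022) | Yes | $O(\epsilon^{-4})$ |
| VR-BGPO (Huang et al., 2022) | Yes | $\tilde O(\epsilon^{-3})$ |
| Montenegro et al. (2026) | Yes | $\tilde O(\epsilon^{-2})$ |
| SHARP (Salehkaleybar et al., 2022) | No | $O(\epsilon^{-3})$ |
| DEF-PG (Paczolay et al., 2024) | No | $O(\epsilon^{-3})$ |
| **This work** | **No** | $\tilde O(\min\{k_\epsilon^2\sqrt{k_\epsilon+d}\,\epsilon^{-2},\epsilon^{-3}\})$ |

*Table 1. Trajectories needed for gradient norm at most $\epsilon$.*

Known results on low-rank MDPs do not close this gap. Guarantees polynomial in the rank, such as that of Agarwal et al. (2020), need a given function class containing the true factors. Without such a class, competing with the best policy in a given family can cost a number of trajectories exponential in the rank, even with two actions (Sekhari et al., 2021). This leaves the following question:

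> *Can an agent with no model class find a stationary Cauchy policy at the rate $\epsilon^{-2}$ of a single gradient estimate, although its importance weights are unbounded?*

We show that it can when the dynamics have low effective rank. Our contributions are as follows.

- We estimate the return of a new policy by the value of a small matrix game between earlier policies. Each entry needs importance sampling at only one time step.
- We prove the bound in Table 1 for every MDP (Theorem 4.6). It controls the Bregman gradient for all strongly convex mirror maps and all step sizes at once.
- For bounded parameter sets and finite rank, we give a polynomial-time variant with the same exponent (Theorem 4.7).
- We show that the exponent 2 is optimal at rank two (Proposition 4.8), and we bound the effective rank of several control models (Section 5).

**Sources of the ideas.** The gradient tracker is that of Salehkaleybar et al. (2022), which builds on Cutkosky and Orabona (2019) and Shen et al. (2019). We combine it with the random horizon used by Bedi et al. The game comes from the doubly robust Lagrangian of off-policy evaluation (Tang et al., 2020; Jiang and Huang, 2020).

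Growing a table of prefixes and suffixes from counterexamples goes back to Angluin (1987). Related methods learn low-rank sequence models (Kakade et al., 2023; Golowich et al., 2025), and Golowich et al. also bound the number of rounds by an elliptical potential. Dong et al. (2021) find local maxima by optimizing a learned model from a given class. Our multi-scale search is a statistical version of the variational principles of Ekeland (1974) and Borwein and Preiss (1987).

## 2. Markov Decision Problems

An MDP has a measurable state space $\mathcal S$, actions $a\in\mathbb R$, a transition kernel $\mathbb P(\cdot\mid s,a)$, a reward $r(s,a)$, an initial law $\mu$ and a discount factor $\gamma\in(0,1)$. Any saturation of the actions is part of $\mathbb P$ and $r$. Write $H=1/(1-\gamma)$. Every trajectory starts from $\mu$, and the agent chooses its actions and when it ends. There is no other access to the MDP.

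**Example 1 (Cauchy parametrization).** Given features $\varphi:\mathcal S\to\mathbb R^d$ and a scale $\sigma>0$, let
$$\pi_\theta(a\mid s)=\frac{1}{\pi\sigma\,\big(1+(a-\varphi(s)^\top\theta)^2/\sigma^2\big)}.$$

We maximize $J(\theta)=\mathbb E\sum_t\gamma^t r_t$ over a closed convex set $\Theta\subseteq\mathbb R^d$, starting from $\theta_0\in\Theta$. Bedi et al. treat $\Theta=\mathbb R^d$.

If $|r|\le U_R$ and $\|\varphi\|\le D$, we can choose units in which $U_R=D=\sigma=1$. We do so, and work with $f=(1-\gamma)J\in[-1,1]$. Gradient accuracy $\epsilon$ for $f$ equals accuracy $U_RDH\epsilon/\sigma$ for $J$ in the original units.

Let $P_\theta$ and $r_\theta$ be the kernel and the reward averaged over $a\sim\pi_\theta$. For a finite signed measure $u$ and a bounded function $v$, write $uv=\int v\,du$ and $\|u\|=\sup_{|v|\le1}uv$. The occupancy measure and the normalized value function are
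$$\rho_\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\mu P_\theta^t,\qquad v_\theta=(1-\gamma)\sum_{t\ge0}\gamma^tP_\theta^tr_\theta .$$
They satisfy
$$H\rho_\theta(I-\gamma P_\theta)=\mu,\qquad H(I-\gamma P_\theta)v_\theta=r_\theta,\qquad f(\theta)=\rho_\theta r_\theta=\mu v_\theta. \tag{1}$$

### 2.1 Unbounded Importance Weights and Effective Rank

Put $b=\varphi(s)^\top(\theta'-\theta)$ and let $Z$ be standard Cauchy. Then
$$\operatorname{Var}_{a\sim\pi_\theta}\frac{\pi_{\theta'}(a\mid s)}{\pi_\theta(a\mid s)}=\mathbb E\,\frac{1+(Z+b)^2}{1+Z^2}-1=\frac{b^2}{2}.$$
The weight of a whole trajectory has the first-step weight as its conditional mean. Its variance is therefore unbounded on $\mathbb R^d$ unless $\varphi(s_0)=0$ almost surely. Our analysis uses instead a quantity that is always finite.

**Definition 2.1 (Effective rank).** Let
$$w_k=\inf_{\dim E\le k}\ \sup_{x,\theta\in\mathbb R^d}\ \operatorname{dist}(\rho_xP_\theta,E),$$
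where $E$ ranges over linear spaces of finite signed measures on $\mathcal S$. The effective rank is
$$k_\epsilon=\min\Big\{k\ge1:\ w_k<\frac{\epsilon\sqrt k}{2400H}\Big\}.$$

Since $w_k\le1$, we always have $k_\epsilon\le(2400H/\epsilon)^2+1$. If all the laws $\mathbb P(\cdot\mid s,a)$ lie in one $k$-dimensional space, then $k_\epsilon\le k$ for every $\epsilon$.

## 3. Surrogate-Guided Recursive Ascent

Fix $\epsilon\in(0,1)$. Below, $C$ is a sufficiently large absolute constant, and $B(c,W)$ is the closed Euclidean ball with center $c$ and radius $W$.

**Optimality criteria.** Let $\mathcal N(\theta)$ be the normal cone of $\Theta$ at $\theta$, and set
$$\mathcal R(\theta)=\operatorname{dist}(\nabla f(\theta),\mathcal N(\theta)).$$
For $\Theta=\mathbb R^d$ this is $\|\nabla f(\theta)\|$.

Take a differentiable $\zeta$-strongly convex $\psi$ with Bregman divergence $D_\psi$, and a step size $\eta>0$. Let $\theta^+$ maximize $\langle\nabla f(\theta),\cdot\rangle-D_\psi(\cdot,\theta)/\eta$ over $\Theta$. The Bregman gradient is $\mathcal G^\psi_\eta(\theta)=(\theta^+-\theta)/\eta$. Optimality of $\theta^+$ gives, for every $u\in\mathcal N(\theta)$,
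$$\frac\zeta\eta\|\theta^+-\theta\|^2\le\langle\nabla f(\theta),\theta^+-\theta\rangle\le\langle\nabla f(\theta)-u,\theta^+-\theta\rangle .$$
Hence
$$\|\mathcal G^\psi_\eta(\theta)\|\le\mathcal R(\theta)/\zeta. \tag{2}$$
It therefore suffices to make $\mathcal R$ small.

**Recursive ascent.** Run $\pi_\theta$ up to an independent time $T$ with $\Pr(T\ge t)=\gamma^{t/2}$. With $S_t=\sum_{u\le t}\nabla\log\pi_\theta(a_u\mid s_u)$, set
$$\hat G(\theta)=(1-\gamma)\sum_{t\le T}\gamma^{t/2}r_tS_t,\qquad \hat B(\theta)=(1-\gamma)\sum_{t\le T}\gamma^{t/2}r_t\,(S_tS_t^\top+\nabla S_t).$$
Given an integer $\ell\ge1$ and a failure probability $\delta$, let
$$n=\Big\lceil \frac{CH^2}{\epsilon^2}\log\frac{2H\ell}{\epsilon\delta}\Big\rceil,\qquad \beta=\frac1n,\qquad h=\frac1{\lceil6Hn\rceil}.$$
The routine $\mathrm{Ascend}(c,\ell,\delta)$ starts at $y_0=c$, with $g_0$ the mean of $n$ independent copies of $\hat G(y_0)$. It then iterates
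$$y_{t+1}\in\arg\max\{\langle g_t,y-y_t\rangle:\ y\in\Theta\cap B(y_t,h)\}, \tag{3}$$
$$g_{t+1}=(1-\beta)\big(g_t+\hat B(\bar y_t)(y_{t+1}-y_t)\big)+\beta\,\hat G(y_{t+1}), \tag{4}$$
where $\bar y_t$ is uniform on the segment $[y_t,y_{t+1}]$. Each iteration uses two fresh trajectories.

A step *stalls* if $\langle g_t,y_{t+1}-y_t\rangle<\epsilon h/2$. The routine returns $y_{t+1}$ at the first stall. If there is no stall in $\ell/h$ steps, it returns $y_{\ell/h}$.

This routine spends about $\epsilon^{-2}$ trajectories per unit of distance and may need to travel a distance of order $1/\epsilon$. We shorten the path by choosing its starting point with a surrogate.

**The surrogate.** A *dictionary* is a list $X=(x_1,\dots,x_N)$ of parameters with $x_1=\theta_0$. Define the $N\times N$ matrix
$$M_\theta(i,j)=\rho_{x_i}r_\theta+\gamma H\,\rho_{x_i}(P_\theta-P_{x_i})v_{x_j}.$$
With $K=\{\alpha\in\mathbb R^N:\sum_i\alpha_i=1,\ \|\alpha\|_2\le2\}$, let
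$$F_X(\theta)=\operatorname{clip}_{[-1,1]}\ \max_{\alpha\in K}\ \min_{\alpha'\in K}\ \alpha^\top M_\theta\,\alpha'. \tag{5}$$

**Estimating the surrogate on $B(c,W)$.** Call a time geometric if it equals $t\ge0$ with probability $(1-\gamma)\gamma^t$. One sample for the pair $(i,j)$ uses two trajectories.

1. Run $\pi_{x_i}$ for a geometric time, reaching a state $s$. Take one action $a$ from the Cauchy density $q(\cdot\mid s)$ with location $\varphi(s)^\top c$ and scale $2W$. Then run $\pi_{x_j}$ for an independent geometric time, and let $R$ be its next reward.
2. Repeat independently, drawing the middle action from $\pi_{x_i}$. Call the final reward $R'$.

For every $\theta$, the quantity
$$Y_\theta=\frac{\pi_\theta(a\mid s)}{q(a\mid s)}\big(r(s,a)+\gamma HR\big)-\gamma HR'$$
has mean $M_\theta(i,j)$. For a tolerance $\tau$, form $\hat M_\theta$ by averaging
$$n'=\Big\lceil \frac{CH^2W}{\tau^2}\Big(N+d\log\frac{2dHNW}{\tau}+\log\frac1\delta\Big)\Big\rceil$$
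independent samples per pair. To compute $\hat F(\theta)$, round $\theta$ to a cubic grid of mesh $\tau/(4HN\sqrt d)$ and evaluate (5) with $\hat M$ in place of $M$.

**Multi-scale search.** The routine $\mathrm{Search}(X,\Delta,\delta)$ sets $c_0=\theta_0$ and takes the least integer $m\ge0$ with $2^m\Delta\ge2$. For $j=0,\dots,m-1$, put
$$\kappa=\frac{\epsilon}{20m},\qquad \Delta_j=2^{m-j}\Delta,\qquad W_j=\frac{\Delta_j}{\kappa},\qquad \tau_j=\frac{\Delta_j}{12},$$
and do the following.

1. Estimate $F_X$ on $B(c_j,W_j)$ with tolerance $\tau_j$ and failure probability $\delta/m$.
2. Find $c'$ that maximizes $\hat\Phi_j(\theta)=\hat F(\theta)-\kappa\sum_{i\le j}\|\theta-c_i\|$ over $\Theta\cap B(c_j,W_j)$ to within $\tau_j$.
3. Set $c_{j+1}=c'$ if $\hat\Phi_j(c')\ge\hat\Phi_j(c_j)+3\tau_j$. Otherwise set $c_{j+1}=c_j$.

The routine returns $c_m$.

> **Algorithm 1: Surrogate-Guided Recursive Ascent**
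>
> Run two threads, which draw trajectories in turn. Stop when either gives an output.
>
> **Thread A.** Set $X=(\theta_0)$. In round $j=1,2,\dots$:
> 1. Put $N=|X|$, $\ell=\lceil N\sqrt{N+d}\,\rceil$, $\Delta=\epsilon\ell/20$ and $\delta_j=\delta/(12j^2)$.
> 2. Compute $c=\mathrm{Search}(X,\Delta,\delta_j)$.
> 3. Estimate $f(c)-f(\theta_0)$ on-policy to within $\epsilon/4$, with failure probability $\delta_j$. If the estimate is below $-\epsilon/4$, set $y=c$ and go to step 5.
> 4. Compute $y=\mathrm{Ascend}(c,\ell,\delta_j)$. If it stalled, output $y$.
> 5. Append $c$ and $y$ to $X$.
>
> **Thread B.** Output $\mathrm{Ascend}(\theta_0,\lceil11/\epsilon\rceil,\delta/2)$.

Every trajectory has expected length $O(H)$.

## 4. Convergence Analysis

The notation $\tilde O$ hides absolute constants and powers of logarithms of the parameters involved. We make one assumption.

**Assumption 4.1 (Boundedness).** Rewards and features are bounded. In the units of Section 2, $|r|\le1$, $\|\varphi\|\le1$ and $\sigma=1$.

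The first lemma is a high-probability form of the known analysis of Hessian-aided tracking.

**Lemma 4.2.** $\mathrm{Ascend}(c,\ell,\delta)$ uses $\tilde O(H^3\ell\epsilon^{-2})$ trajectories. With probability at least $1-\delta$, its output $y$ satisfies the following.

- If it stalled, then $\mathcal R(y)\le\epsilon$ and $f(y)\ge f(c)-\epsilon/2$.
- Otherwise, $\|y-c\|\le\ell$ and $f(y)\ge f(c)+\epsilon\ell/5$.

See Appendix A for the proof. The surrogate need not be accurate everywhere. The next lemma shows that its errors can be exposed only a few times.

**Lemma 4.3.** We have $F_X(x_i)=f(x_i)$ for all $i$. Suppose further that every $\rho_xP_\theta$ lies within $\xi\in(0,1]$ of a fixed space of dimension at most $k$. Then each dictionary $X$ of size $N$ has a set of *covered* parameters with these properties.

1. Every covered $\theta$ satisfies $|F_X(\theta)-f(\theta)|\le20\xi HN$.
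2. Suppose a dictionary of final size $N$ is built by appending groups of points. If $Q$ groups each contain a point that was uncovered just before that group was appended, then
$$Q\le(2k+3)\log_2\big(1+144(k+1)^2N/\xi^2\big).$$

See Appendix B for the proof. The covered set is used only in the analysis.

**Lemma 4.4.** Let $W\ge1$ and $\tau\in(0,1]$. The estimate $\hat F$ uses $\tilde O(H^2N^2(N+d)W\tau^{-2})$ trajectories. With probability at least $1-\delta$, we have $|\hat F-F_X|\le\tau$ throughout $B(c,W)$.

See Appendix C for the proof. The cost is linear in the radius $W$. The search needs only accuracy of order $\epsilon W$ at radius $W$, up to a logarithm, so the large scales are the cheapest.

**Lemma 4.5.** Let $\Delta\ge\epsilon/20$. $\mathrm{Search}(X,\Delta,\delta)$ uses $\tilde O\big(H^2N^2(N+d)/(\epsilon\Delta)\big)$ trajectories. With probability at least $1-\delta$, its output $c$ satisfies
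$$F_X(\theta)\le F_X(c)+\frac{\epsilon}{20}\|\theta-c\|+\Delta\qquad\text{for all }\theta\in\Theta, \tag{6}$$
and either $c=\theta_0$ or $F_X(c)\ge f(\theta_0)+\Delta/6$.

See Appendix D for the proof. An ascent from $c$ that does not stall gains more than (6) allows. It therefore exposes an error of the surrogate, and Lemma 4.3 limits how often this can happen.

**Theorem 4.6 (Main result).** Let Assumption 4.1 hold, let $\Theta\subseteq\mathbb R^d$ be closed and convex, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 stops after
$$\tilde O\Big(\frac{H^3}{\epsilon^2}\,\min\Big\{k_\epsilon^2\sqrt{k_\epsilon+d},\ \frac1\epsilon\Big\}\Big) \tag{7}$$
trajectories, and its output satisfies
$$\mathcal R(\hat\theta)\le\epsilon\qquad\text{and}\qquad f(\hat\theta)\ge f(\theta_0)-\epsilon .$$
With $\delta=\epsilon^2/(16H^2)$, the expected number of trajectories also obeys (7). In that case
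$$\mathbb E\|\mathcal G^\psi_\eta(\hat\theta)\|^2\le2\epsilon^2/\zeta^2$$
for every differentiable $\zeta$-strongly convex $\psi$ and every $\eta>0$.

See Appendix E for the proof. The maximization in Search can be done by enumerating grid cells. This takes time polynomial in $1/\epsilon$ for fixed $d$, but exponential in $d$. On bounded parameter sets and at finite rank, enumeration can be avoided.

**Theorem 4.7.** Let Assumption 4.1 hold. Suppose that $w_k=0$ for some unknown $k\ge1$, and that $\Theta\subseteq B(\theta_0,W)$ for a known $W\ge1$. There is an algorithm that, with probability at least $1-\delta$, finds $\hat\theta$ with $\mathcal R(\hat\theta)\le\epsilon$ from
$$\tilde O(WH^4k^4d^4\epsilon^{-2})$$
trajectories. Its computation consists of polynomially many arithmetic operations and convex programs of the forms (3) and (5).

See Appendix F for the proof.

**Proposition 4.8.** Let $\Theta=\mathbb R^d$ and $\epsilon\le\gamma/17$. There are two MDPs that satisfy Assumption 4.1 and $w_2=0$, with the following property. If an algorithm uses at most $n$ trajectories and achieves $\|\nabla f(\hat\theta)\|\le\epsilon$ with probability at least $3/4$ on each, then $n\ge\gamma^2/(500\epsilon^2)$.

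See Appendix G for the proof, a standard two-point argument.

## 5. Applications

Algorithm 1 is the same in all the cases below, and is not told which one holds.

**Corollary 5.1.** Under Assumption 4.1, the following bounds hold.

**(a) Low rank.** Suppose all the laws $\mathbb P(\cdot\mid s,a)$ lie in an unknown $k$-dimensional space. This includes finite MDPs, block MDPs and low-rank MDPs. Then (7) is $\tilde O(H^3k^2\sqrt{k+d}\,\epsilon^{-2})$.

**(b) Gaussian noise.** Suppose $s'=\Pi(b(s,a)+Z)$, where $Z\sim N(0,I_q)$, the map $b$ is bounded and measurable, and $\Pi$ is measurable. Then $k_\epsilon=O(\log^q(2H/\epsilon))$, and (7) is $\tilde O(H^3\sqrt d\,\epsilon^{-2})$.

**(c) Deterministic motion on a track.** Suppose $s'$ is $b(s)+a$ clipped to a bounded interval, with $b$ measurable. Then $k_\epsilon=O(\log(2H/\epsilon))$, and (7) is $\tilde O(H^3\sqrt d\,\epsilon^{-2})$.

**(d) Smooth densities.** Suppose $\mathcal S=[0,1]^q$, and the transition densities have uniformly bounded Hölder norm of order $\nu$ in the next state. For fixed $H$ and $d$, (7) is $\tilde O(\epsilon^{-2-5q/(2\nu+q)})$. The exponent is below 3 when $\nu>2q$.

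In (b)–(d), the hidden factors also depend on the fixed model parameters: $q$, $\nu$, the stated bounds and the length of the interval. Cases (a), (b) and (d) need no continuity in $(s,a)$. See Appendix H for the proof.

## 6. Conclusion

For Cauchy policies on MDPs of bounded or polylogarithmic effective rank, $\tilde O(\epsilon^{-2})$ trajectories suffice for stationarity. This improves the $\epsilon^{-4}$ bound of Bedi et al. and the later $\epsilon^{-3}$ bounds. It needs no condition on importance weights and no model class.

The result has limits. When $k_\epsilon^2\sqrt{k_\epsilon+d}$ exceeds $1/\epsilon$, it only matches the known exponent 3. It concerns the RL objective with scalar actions, whereas Bedi et al. also state their theorem for abstract smooth objectives. The ascent uses two trajectories per step, but its initialization and the surrogate use batches, all counted in (7). We do not claim optimal dependence on $k_\epsilon$, $d$ or $H$.

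# Appendix

## A. Proof of Lemma 4.2

**Estimators.** The first two derivatives of $\log(1+z^2)$ are bounded in absolute value by 1 and 2. Hence $\|S_t\|\le t+1$ and $\|\nabla S_t\|\le2(t+1)$. These bounds justify differentiating $f=(1-\gamma)\sum_t\gamma^t\mathbb E r_t$ twice under the sum and the integrals. This gives $\mathbb E\hat G=\nabla f$ and $\mathbb E\hat B=\nabla^2f$.

Since $1/(1-\sqrt\gamma)\le2H$,
$$\sum_t\gamma^{t/2}(t+1)\le4H^2,\qquad\sum_t\gamma^{t/2}(t+1)^2\le16H^3 .$$
Thus $\|\hat G\|\le4H$ and $\|\hat B\|\le L:=24H^2$ always. In particular, $f$ is $L$-smooth and $\|\nabla f\|\le4H$. For large $C$ we also have $Lh\le4H\beta\le\epsilon/16$.

**Tracking.** Consider any path with steps of length at most $h$, in which each point is chosen before its trajectories are drawn. Let $e_t=g_t-\nabla f(y_t)$. By (4), $e_{t+1}=(1-\beta)e_t+Z_t$, where
$$Z_t=(1-\beta)\big[\hat B(\bar y_t)(y_{t+1}-y_t)-\nabla f(y_{t+1})+\nabla f(y_t)\big]+\beta\big[\hat G(y_{t+1})-\nabla f(y_{t+1})\big].$$
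This term has conditional mean zero, and $\|Z_t\|\le2Lh+8H\beta\le16H\beta$. So $e_t$ is a sum of martingale differences whose squared bounds add up to at most
$$n\Big(\frac{8H}n\Big)^2+\frac{(16H\beta)^2}{1-(1-\beta)^2}\le\frac{320H^2}{n}.$$

We use the following inequality of Pinelis (1994). If Hilbert-space martingale differences have norms at most $b_i$, their sum has norm at least $x$ with probability at most $2\exp(-x^2/(2\sum_i b_i^2))$. Take $x=\epsilon/16$ and a union bound over at most $8Hn\ell$ times. For large $C$, with probability at least $1-\delta$,
$$\|g_t-\nabla f(y_t)\|\le\epsilon/16\qquad\text{for all }t\le\ell/h. \tag{8}$$

**One step.** Let $y^+$ result from (3) at $y$, using any vector $g$ with $\|g-\nabla f(y)\|\le\epsilon/4$. Smoothness gives
$$f(y^+)-f(y)\ge\langle g,y^+-y\rangle-\epsilon h/4-\epsilon h/32 .$$
A step that does not stall therefore gains at least $\epsilon h/5$. A stalled step loses at most $\epsilon h/2$, because $\langle g,y^+-y\rangle\ge0$.

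Since $\Theta$ meets the interior of $B(y,h)$, optimality in (3) gives
$$g=u+\lambda(y^+-y)/h,\qquad u\in\mathcal N(y^+),\quad\lambda\ge0,$$
where $\lambda=0$ unless $\|y^+-y\|=h$. As $\langle u,y^+-y\rangle\ge0$, we have $\lambda h\le\langle g,y^+-y\rangle$. At a stall this forces $\lambda<\epsilon/2$, so
$$\mathcal R(y^+)\le\epsilon/2+\epsilon/4+Lh\le\epsilon .$$
Summing the gains on the event (8) proves both alternatives. The routine uses at most $n+2\ell/h$ trajectories. ∎

## B. Proof of Lemma 4.3

**The Lagrangian.** Define
$$\mathcal L_\theta(u,v)=\mu v+ur_\theta-Hu(I-\gamma P_\theta)v .$$
By (1), for all $u$ and $v$,
$$\mathcal L_\theta(\rho_\theta,v)=f(\theta)=\mathcal L_\theta(u,v_\theta). \tag{9}$$
Also by (1), $M_\theta(i,j)=\mathcal L_\theta(\rho_{x_i},v_{x_j})$.

For $\alpha\in K$, write $\rho^\alpha=\sum_i\alpha_i\rho_{x_i}$ and $v^\alpha=\sum_i\alpha_iv_{x_i}$. The map $\mathcal L_\theta$ is affine in each argument, so
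$$\alpha^\top M_\theta\alpha'=\mathcal L_\theta(\rho^\alpha,v^{\alpha'})\qquad(\alpha,\alpha'\in K).$$
If $\theta=x_i$, then by (9) either player can force the payoff $f(\theta)$ by playing the $i$-th unit vector. Hence $F_X(x_i)=f(x_i)$.

**Coordinates.** Adjoin $\mu$ to the given space to obtain a space $E$ of dimension $p\le k+1$. Since $\rho_\theta=(1-\gamma)\mu+\gamma\rho_\theta P_\theta$, we can fix for each $\theta$ some $\tilde\rho_\theta\in E$ with $\|\tilde\rho_\theta-\rho_\theta\|\le\xi$.

By Auerbach's lemma, $E$ has a basis $b_1,\dots,b_p$ of unit vectors such that every coordinate of any $u\in E$ is at most $\|u\|$ in absolute value. Set
$$z(\theta)=\big(1,\ \text{coordinates of }\tilde\rho_\theta,\ b_1v_\theta,\dots,b_pv_\theta\big)\in[-2,2]^{2p+1}.$$
With $\lambda=\xi/(6(k+1))$, let
$$\Lambda=\lambda^2I+\sum_{i\le N}z(x_i)z(x_i)^\top .$$
Call $\theta$ *covered* if $z(\theta)^\top\Lambda^{-1}z(\theta)\le1$.

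**Property 2.** Appending $\theta$ multiplies $\det\Lambda$ by $1+z(\theta)^\top\Lambda^{-1}z(\theta)$. Within a group we may append an uncovered point first. So each of the $Q$ groups at least doubles the determinant, and no group decreases it. The mean eigenvalue of the final $\Lambda$ is at most $\lambda^2+4N$. Therefore $2^Q\le(1+4N/\lambda^2)^{2p+1}$, which gives the claim.

**Property 1.** Let $\theta$ be covered and write $z=z(\theta)$. Put $\bar\alpha_i=z(x_i)^\top\Lambda^{-1}z$ and $\omega=\lambda\Lambda^{-1}z$. Then
$$z=\sum_i\bar\alpha_iz(x_i)+\lambda\omega,\qquad\|\bar\alpha\|_2^2+\|\omega\|_2^2=z^\top\Lambda^{-1}z\le1 .$$
The first coordinate shows that $|1-\sum_i\bar\alpha_i|\le\lambda$. Adding $1-\sum_i\bar\alpha_i$ to $\bar\alpha_1$ gives $\alpha^*\in K$ with
$$\Big\|z-\sum_i\alpha^*_iz(x_i)\Big\|_\infty\le3\lambda .$$

Let $u=\rho^{\alpha^*}-\rho_\theta$ and $v=v^{\alpha^*}-v_\theta$. Every element of $K$ has $\ell_1$ norm at most $2\sqrt N$. Hence
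$$\|u\|\le\xi(1+2\sqrt N)+3p\lambda\le4\xi\sqrt N .$$
Moreover, $\|v\|_\infty\le1+2\sqrt N$ and $|b_lv|\le3\lambda$ for each $l$. If a probability measure $\varrho$ lies within $\xi$ of $E$, its approximant has coordinates bounded by 2. Thus
$$|\varrho v|\le\xi(1+2\sqrt N)+6p\lambda\le4\xi\sqrt N .$$
This applies to $\mu$, to each $\rho_{x_i}$ and to each $\rho_{x_i}P_\theta$.

By (9), for every $\alpha\in K$,
$$\alpha^{*\top}M_\theta\alpha-f(\theta)=u\big(r_\theta-H(I-\gamma P_\theta)v^\alpha\big),$$
$$\alpha^\top M_\theta\alpha^*-f(\theta)=\mu v-H\rho^\alpha(I-\gamma P_\theta)v .$$
Both right-hand sides are at most $4\xi\sqrt N\,(1+4H\sqrt N)\le20\xi HN$ in absolute value. The first identity bounds the game value from below, and the second bounds it from above. Clipping cannot increase the distance to $f(\theta)\in[-1,1]$. ∎

## C. Proof of Lemma 4.4

**Rounding.** The score bound gives $\int|\pi_\theta-\pi_{\theta'}|\,da\le\|\theta-\theta'\|$. Since $1+\gamma H=H$, each entry of $M_\theta$ is $H$-Lipschitz. Hence $F_X$ is $4NH$-Lipschitz.

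Rounding moves $\theta$ by at most $\tau/(8HN)$, so it changes $F_X$ by at most $\tau/2$. The grid points used lie in $B(c,2W)$. There are at most $(1+16HNW\sqrt d/\tau)^d$ of them.

**Weights.** Fix such a grid point $\theta$. Put $x=a-\varphi(s)^\top\theta$ and $b=\varphi(s)^\top(\theta-c)$, so that $|b|\le2W$. Then
$$\frac{\pi_\theta(a\mid s)}{q(a\mid s)}=\frac{4W^2+(x+b)^2}{2W(1+x^2)}\le\frac{12W^2+2x^2}{2W(1+x^2)}\le6W .$$
This ratio has mean one. It follows that $|Y_\theta|\le7HW$ and $\mathbb E|Y_\theta|\le2H$, so $\mathbb EY_\theta^2\le14H^2W$.

**Concentration.** Fix unit vectors $\alpha,\alpha'\in\mathbb R^N$. Then $\alpha^\top(\hat M_\theta-M_\theta)\alpha'$ is a sum of independent centered terms. Each is bounded by $14HW/n'$, and their total variance is at most $14H^2W/n'$. By Bernstein's inequality, the sum exceeds $\tau/16$ in absolute value with probability at most
$$2\exp\big(-c_*n'\tau^2/(H^2W)\big)$$
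for an absolute constant $c_*>0$.

The unit sphere has a $1/4$-net of size at most $9^N$. The operator norm is at most twice the maximum of the bilinear form over this net. A union bound over pairs of net points and over grid points shows that, with probability at least $1-\delta$,
$$\|\hat M_\theta-M_\theta\|_{\rm op}\le\tau/8\qquad\text{at all grid points used}.$$
Elements of $K$ have norm at most 2, so the game values differ by at most $\tau/2$. Adding the rounding error gives $\tau$. The number of trajectories is $2N^2n'$. ∎

## D. Proof of Lemma 4.5

If $m=0$, then $\Delta\ge2$ and $c=\theta_0$, so both claims hold. Let $m\ge1$. Then $W_j\ge1$ and $\tau_j\le1$, so Lemma 4.4 applies. Work on the event that all $m$ estimates are accurate.

Write
$$\Phi_j(\theta)=F_X(\theta)-\kappa\sum_{i\le j}\|\theta-c_i\|,\qquad\Phi_{-1}=F_X,\qquad\Delta_m=\Delta .$$
We prove by induction that
$$\sup_\Theta\Phi_{j-1}\le\Phi_{j-1}(c_j)+\Delta_j\qquad(0\le j\le m). \tag{10}$$
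The case $j=0$ holds because $|F_X|\le1$ and $\Delta_0\ge2$.

Assume (10) for some $j<m$. If $\theta\in\Theta$ and $\|\theta-c_j\|>W_j$, then
$$\Phi_j(\theta)\le\Phi_{j-1}(c_j)+\Delta_j-\kappa W_j=\Phi_j(c_j).$$
So the supremum of $\Phi_j$ over $\Theta$ equals its supremum over $\Theta\cap B(c_j,W_j)$. Whether or not the routine moves, $c_{j+1}$ maximizes $\hat\Phi_j$ on this set to within $4\tau_j$. It therefore maximizes $\Phi_j$ to within $6\tau_j=\Delta_{j+1}$. This completes the induction.

The penalty in $\Phi_{m-1}$ is Lipschitz with constant $m\kappa=\epsilon/20$. Thus (10) with $j=m$ gives (6).

Next, $\Phi_j(c_j)=\Phi_{j-1}(c_j)$, and a move increases $\Phi_j$ by at least $\tau_j\ge\Delta/6$. If any move occurs, then
$$F_X(c_m)\ge\Phi_{m-1}(c_m)\ge F_X(\theta_0)+\Delta/6=f(\theta_0)+\Delta/6 .$$

Finally, $\sum_{j<m}W_j/\tau_j^2\le144/(\kappa\Delta)$. Lemma 4.4 now gives the cost. ∎

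## E. Proof of Theorem 4.6

Step 3 averages rewards observed at geometric times. By Hoeffding's inequality, it needs $O(\epsilon^{-2}\log(2/\delta_j))$ trajectories.

Each call uses fresh trajectories, so its guarantee holds conditionally on the past. The total failure probability is at most $\delta/2+3\sum_j\delta_j<\delta$. Work on the event that no call fails.

**Thread B.** Without a stall, this thread would increase $f$ by at least $11/5>2$, which is impossible. So it stalls, and its output has both required properties. Its budget is $\tilde O(H^3\epsilon^{-3})$, whether or not any call fails.

**Correctness of Thread A.** If step 4 is reached, then $f(c)\ge f(\theta_0)-\epsilon/2$. By Lemma 4.2, any output has both required properties.

**Number of rounds.** Put $k=k_\epsilon$ and $\xi=\min\{1,\epsilon\sqrt k/(2400H)\}$. Lemma 4.3 applies with these values, by Definition 2.1 when $\xi<1$ and with the zero space when $\xi=1$.

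Consider a round $j\ge k$ that ends without output. Here $N=2j-1\ge k$, so $\ell\ge N\sqrt k$. Every covered $\theta$ therefore satisfies
$$|F_X(\theta)-f(\theta)|\le20\xi HN\le\epsilon\ell/120=\Delta/6. \tag{11}$$
We claim that this round appends an uncovered point.

*Case 1: step 3 rejects $c$.* Then $f(c)<f(\theta_0)$, so $c\ne\theta_0$. Lemma 4.5 gives
$$F_X(c)\ge f(\theta_0)+\Delta/6>f(c)+\Delta/6 .$$
By (11), $c$ is uncovered.

*Case 2: step 4 runs without a stall.* If both $c$ and $y$ were covered, then Lemma 4.2, (11) and (6) would give
$$4\Delta=\frac{\epsilon\ell}5\le f(y)-f(c)\le F_X(y)-F_X(c)+\frac\Delta3\le\frac{\epsilon\ell}{20}+\Delta+\frac\Delta3=\frac{7\Delta}3 .$$
This contradiction proves the claim.

If $Q$ rounds end without output, Lemma 4.3 yields
$$Q-k+1\le(2k+3)\log_2\big(1+144(k+1)^2(2Q+1)/\xi^2\big).$$
Both $k$ and $1/\xi$ are bounded by polynomials in $H/\epsilon$. Hence $Q=O(k\log(2H/\epsilon))$.

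**Cost.** Since $\ell^2\ge N^2(N+d)$ and $\Delta=\epsilon\ell/20$, the search costs $\tilde O(H^2\ell\epsilon^{-2})$. A whole round costs $\tilde O(H^3\ell\epsilon^{-2})$, and $\ell=O(j\sqrt{j+d})$ in round $j$. Summing over $j\le Q+1$ gives
$$\tilde O\big(H^3k^2\sqrt{k+d}\;\epsilon^{-2}\big).$$
Alternating the threads costs at most twice the smaller of their budgets. This proves (7).

**Expectation.** We always have $\mathcal R\le\|\nabla f\|\le4H$. With $\delta=\epsilon^2/(16H^2)$, it follows that $\mathbb E\,\mathcal R(\hat\theta)^2\le2\epsilon^2$. Inequality (2) gives the bound on the Bregman gradient. The failure event adds at most $\delta\cdot\tilde O(H^3\epsilon^{-3})=\tilde O(H/\epsilon)$ to the expected cost. ∎

## F. Proof of Theorem 4.7

**Gradients from values.** Fix $\theta$ and a coordinate vector $e_i$. For real $x$, real $|b|\le1$ and complex $|z|<1$, factoring $1+(x-zb)^2$ into linear factors gives
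$$|1+(x-zb)^2|\ge(1+x^2)(1-|z|)^2 .$$
Thus $\pi_{\theta+ze_i}/\pi_\theta$ is holomorphic in $z$. Its modulus is at most $2/(1+\gamma)$ when $|z|\le1/(4H)$. Writing $f(\theta+ze_i)$ with importance weights, we see that it extends holomorphically to this disc, with modulus at most
$$(1-\gamma)\sum_{t\ge0}\gamma^t\Big(\frac2{1+\gamma}\Big)^{t+1}=2 .$$
By Cauchy's estimates, its Taylor polynomial of degree $p$ has error at most $2^{1-p}$ on $I=[-1/(8H),1/(8H)]$.

Let $t_0,\dots,t_p$ be the Chebyshev nodes of $I$. Their Lagrange polynomials are bounded by 2 on $I$. Indeed, after rescaling to $[-1,1]$ they equal $\big(1+2\sum_{j=1}^pT_j(t_l)T_j(t)\big)/(p+1)$, where $T_j$ are the Chebyshev polynomials.

Let $a_l$ be the derivative at 0 of the $l$-th Lagrange polynomial on $I$. Markov's inequality states that $\|P'\|_\infty\le p^2\|P\|_\infty$ on $[-1,1]$ for polynomials of degree at most $p$. It gives $\sum_l|a_l|\le A:=32Hp^3$.

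Put $\tau=\epsilon/(64A\sqrt d)$, and choose the least $p\ge1$ with $2^{-p}\le\tau$. Then $p=O(\log(2dH/\epsilon))$. Define a vector $\tilde g(\theta)$ by
$$\tilde g(\theta)_i=\sum_la_l\,\hat F(\theta+t_le_i).$$
Call the $d(p+1)$ points $\theta+t_le_i$ the *nodes* of $\theta$. The differentiation formula is exact for the Taylor polynomial. Therefore
$$|\hat F-f|\le2\tau\text{ at all nodes of }\theta\quad\Longrightarrow\quad\|\tilde g(\theta)-\nabla f(\theta)\|\le4A\tau\sqrt d=\epsilon/16. \tag{12}$$

**Algorithm.** Start with $X=(\theta_0)$. In round $j$, use failure probability $\delta/(4j^2)$ for each of the two estimates below, and take $n,\beta,h$ as for $\ell=1$.

1. Estimate $F_X$ on $B(\theta_0,W+1)$ with tolerance $\tau$.
2. Starting at $\theta_0$, run *legs*, which use no new trajectories. A leg $y_0,\dots,y_T$ applies (3) with $\tilde g(y_t)$ in place of $g_t$, for $1/h$ steps or until a stall. If it does not stall and $\hat F(y_T)\ge\hat F(y_0)+\epsilon/10$, start another leg at $y_T$. Otherwise it is the last leg.
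3. Run the tracker (4) along the last leg, with fresh trajectories.
4. If $\|g_t-\tilde g(y_t)\|>\epsilon/8$ for some $t$, append the nodes of one such $y_t$ to $X$. Otherwise, output $y_T$ if the leg stalled, and append $y_0$ and $y_T$ if it did not.

Since $|\hat F|\le1$, a round has at most $1+20/\epsilon$ legs.

**Analysis.** With probability at least $1-\delta$, the conclusion of Lemma 4.4 and the bound (8) hold in every round. Work on this event.

If step 4 finds a discrepancy, then $\|\tilde g(y_t)-\nabla f(y_t)\|>\epsilon/16$. By (12), some appended node has $|\hat F-f|>2\tau$.

Otherwise, $\tilde g$ is within $3\epsilon/16$ of $\nabla f$ along the last leg, so the one-step bounds of Appendix A apply. If the leg stalled, then $\mathcal R(y_T)\le\epsilon$. If it did not, then $f$ increased by at least $\epsilon/5$ while $\hat F$ increased by less than $\epsilon/10$. One endpoint then has $|\hat F-f|>\epsilon/20>2\tau$.

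So every round without output appends a point with $|F_X-f|>\tau$. After $Q$ such rounds, the dictionary has size at most $\bar N=1+Qd(p+1)$. Since $w_k=0$, Lemma 4.3 applies with $\xi=\tau/(20H\bar N)$. By Property 1, each of these rounds appended an uncovered point. Property 2 then gives $Q=\tilde O(k)$, and so $\bar N=\tilde O(kd)$.

By Lemma 4.4, the total number of trajectories is
$$\tilde O\big(k\cdot H^2(kd)^3W\tau^{-2}\big)=\tilde O(WH^4k^4d^4\epsilon^{-2}),$$
which also dominates the cost of tracking. Each round evaluates $\hat F$ at $O(dp/(\epsilon h))$ points. One evaluation forms $\hat M$ at a single grid point and solves one convex–concave game. ∎

## G. Proof of Proposition 4.8

Use an initial state $s_0$ with reward 0 and feature $(1,0,\dots,0)$. Add two absorbing states $s_\pm$ with rewards $\pm1$ and zero features. For a parameter $b$, let
$$\mathbb P(s_\pm\mid s_0,a)=\tfrac12\pm\tfrac14\sin(a-b).$$
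All next-state laws are supported on two points, so $w_2=0$. The characteristic function of the Cauchy law gives
$$f_b(\theta)=\frac{\gamma}{2e}\sin(\theta_1-b).$$

Put $t=2e\epsilon/\gamma\le1/3$, and compare the parameters $0$ and $b=\arcsin(3t)$. A point that is $\epsilon$-stationary for both would have $|\cos\theta_1|\le t$ and $|\cos(\theta_1-b)|\le t$. It would follow that
$$3t=\sin b=\sin\theta_1\cos(\theta_1-b)-\cos\theta_1\sin(\theta_1-b)\le2t,$$
which is false.

The two laws of the algorithm's output therefore differ by at least $1/2$ on some event. By Pinsker's inequality, the relative entropy between the two transcripts is at least $1/2$.

Only the first transition of a trajectory depends on $b$. For any action, the two transition probabilities lie in $[1/4,3/4]$ and differ by at most $b/4$. Their relative entropy is at most $b^2/3\le8t^2$. The chain rule gives $8t^2n\ge1/2$, so
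$$n\ge\frac{\gamma^2}{64e^2\epsilon^2}\ge\frac{\gamma^2}{500\epsilon^2}.\qquad∎$$

## H. Verification of the Rank Bounds in Corollary 5.1

In each case we approximate $\mathbb P(\cdot\mid s,a)$ or $P_\theta(s,\cdot)$, measurably and uniformly, by elements of one finite-dimensional space. Averaging the approximants gives the same error for $\rho_xP_\theta$.

**(a)** Here $w_k=0$.

**(b)** Let $\|b\|\le b_0$. The law of $b+Z$ has density $e^{-\|b\|^2/2}e^{\langle b,x\rangle}$ relative to the standard Gaussian law. Truncate the series of $e^{\langle b,x\rangle}$ at degree $p$. Since $\mathbb E|Z_1|^j\le\sqrt{2^jj!}$, the error in norm is at most
$$\sum_{j>p}\frac{(\sqrt2\,b_0)^j}{\sqrt{j!}}=O(2^{-p}).$$
The approximants lie in a space of dimension at most $(p+1)^q$. Pushing forward by $\Pi$ increases neither the dimension nor the error. Take $p=O(\log(2H/\epsilon))$.

**(c)** The law $P_\theta(s,\cdot)$ has atoms at the two endpoints. Between them it has density
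$$\frac1\pi\operatorname{Im}\frac1{x-u-\mathrm i},\qquad u=b(s)+\varphi(s)^\top\theta .$$
At every real point, the Taylor coefficients of this density are at most $1/\pi$ in absolute value. Split the interval into pieces of length at most 1, and expand to degree $p$ about each midpoint. Together with the two atoms, this gives dimension $O(p)$ and error $O(2^{-p})$.

**(d)** Piecewise Taylor polynomials on cubes of side $1/p$ have dimension $O(p^q)$ and error $O(p^{-\nu})$. Thus $w_k=O(k^{-\nu/q})$, and
$$k_\epsilon=O\big((H/\epsilon)^{2q/(2\nu+q)}\big).$$

Substituting these bounds into (7) proves the corollary. ∎
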